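# Private Information Retrieval from Threshold Channels: On the Number of Messages That Can Be Hidden for Free

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider private information retrieval (PIR) of one of $M$ messages from $N$ replicated, non-colluding databases whose binary answers are combined by a noiseless threshold gate. The user observes a 1 when at least $K$ databases send a 1, and by symmetry we may take $K\le (N+1)/2$. Queries are sent in one round and their length is not charged. We ask for the largest number of messages $M^*$ for which privacy is free, meaning that the PIR capacity equals 1. For the conjunction/disjunction channel, we show that $M^*=1+\lfloor\log_2N\rfloor$, which settles an open problem of Banawan and Ulukus. For general $K$, we determine $M^*$ within a factor $1+o(1)$ as $N\to\infty$. For the majority channel, $M^*\sim 2N^2/\pi$. Thus about $\sqrt{\pi M/2}$ databases are necessary and sufficient, where the conjunction channel needs $2^{M-1}$. The corresponding schemes deliver one bit in every channel use with zero error. Next, for all $N,M\ge2$, we determine the capacity within $\frac{\log_2(32K)}{2(N-1)(M-1)}$ bits. For the majority channel, this gives the limiting rate loss when $M$ grows proportionally to $N^2$.

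## 1 Introduction

In private information retrieval (PIR), introduced by Chor et al. [1], a user downloads one of $M$ messages from $N$ databases without revealing its index to any of them. Sun and Jafar [2] showed that over noiseless orthogonal links the best rate is $(1+\frac1N+\cdots+\frac1{N^{M-1}})^{-1}$. In that model, privacy has a cost as soon as there are two messages.

Banawan and Ulukus [3] found that this cost can disappear when the answers pass through a multiple access channel (MAC). Over the modulo-2 adder, privacy is free for every $M$. Over the conjunction channel, it is free if $N\ge2^{M-1}$. They left open whether this many databases are needed, and what the capacity is with fewer. Later work has concentrated on the Gaussian MAC [4], [5], [6]. In particular, Elimelech and Cohen [6] proved that privacy is never free over the two-database Gaussian MAC with unit gains.

The conjunction channel suggests a third possibility between "always free" and "never free": a channel may be able to hide a limited number of messages at no cost. In this paper, we ask how large this number is. We study threshold channels, which include conjunction, disjunction and majority. Up to complementing the output, they are the only symmetric Boolean channels for which the question is nontrivial (Remark 1). To our knowledge, the only earlier guarantee for them is the one obtained from [3] by freezing $K-1$ inputs, and it hides logarithmically many messages.

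We first derive an upper bound on the capacity in the form of a maximum entropy problem. We then give a random binning scheme whose rate is within $O\big(\frac{\log(2K)}{NM}\big)$ of this bound. A small gap cannot show that privacy is exactly free, so we also construct zero-error schemes of rate 1. As $N\to\infty$, they reach the number of messages allowed by the upper bound within a factor $1+o(1)$. For the majority channel, this number is quadratic in $N$.

Several ingredients come from earlier work.

- **Converse.** We use the fact that a single answer has to serve all $M$ demands. This idea appears in [7], and it drives the closest earlier MAC converse [6]. We implement it with conditionally independent copies, as in [10]. The resulting conditions for rate 1 are bounds for random access codes [8], [9], and the constant $2/\pi$ is that of the optimal one-bit code in [9].
- **Binning scheme.** It is modeled on Marton coding [11] and analyzed with a theorem from [12].
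- **Zero-error schemes.** They use the random negations of [3], the one-coordinate query modification of [1], systematic sampling [13], and random translates in the spirit of [14].

## 2 System Model

We follow the MAC-PIR model of [3], with $N\ge2$ and $M\ge2$. Every database stores $W_1,\dots,W_M$, which are independent and uniform on $\{0,1\}^L$. To retrieve $W_i$, the user sends queries $Q^{[i]}_{1:N}$ that are independent of the messages. Database $n$ returns $A_n^{[i]}=(X^{[i]}_{n,1},\dots,X^{[i]}_{n,t})\in\{0,1\}^t$, a function of its query and the messages. The user observes

$$
Y^{[i]}_\eta=\mathbb 1\Big\{\sum_{n=1}^N X^{[i]}_{n,\eta}\ge K\Big\},\qquad \eta=1,\dots,t. \tag{1}
$$

The privacy constraint is

$$
(Q_n^{[i]},A_n^{[i]},W_{1:M})\sim(Q_n^{[j]},A_n^{[j]},W_{1:M})\qquad\text{for all } n,i,j. \tag{2}
$$

The user decodes from the output and the queries, and the largest error probability $P_e$ over the demands must vanish as $L\to\infty$. The decoder may also use the user's private randomness. This changes nothing, because given the queries that randomness is independent of the messages and the output. The rate is $L/t$, and the capacity $C=C(N,K,M)\le1$ is the supremum of the achievable rates.

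We make three observations.

1. A query matters only through the *table* that assigns an answer to each value of $W_{1:M}$. We identify queries with tables. Then (2) says that the law of each database's table does not depend on $i$.
2. Complementing the inputs and the output replaces $K$ by $N+1-K$. We therefore assume $1\le K\le(N+1)/2$ throughout. The case $K=1$ covers both disjunction and conjunction.
3. $C$ is non-increasing in $M$, since the user can supply the value of an extra message in the queries.

Consequently, privacy is free exactly when $M\le M^*$, where

$$
M^*=M^*(N,K)=\sup\{M: C(N,K,M)=1\}.
$$

We write $\log$ for the base-2 logarithm, $h$ for the binary entropy, and $\|\cdot\|$ for total variation distance. The standard normal density and distribution function are $\varphi$ and $\Phi$. We also define

$$
\alpha=\frac{2K-1}{2N},\qquad \beta=1-h\Big(\frac{K}{2K-1}\Big),\qquad \Gamma(\alpha)=\varphi(\Phi^{-1}(\alpha)).
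$$

## 3 Main Results and Discussions

Let $\mathcal P$ be the set of laws of $(X,V_1,\dots,V_M)\in\{0,1\}^{M+1}$ that are invariant under permutations of the $V_m$ and satisfy

$$
P(X=1,V_1=v)=\frac{K-1+v}{N}\,P(V_1=v),\qquad v\in\{0,1\}. \tag{3}
$$

Define $H^*=\max_{\mathcal P}H(V_{1:M})$. By symmetry, this is a concave program in $2(M+1)$ variables.

**Theorem 1 (Upper bound).** *For all $N,M\ge2$ and $1\le K\le (N+1)/2$, we have $C\le H^*/M$.*

**Theorem 2 (Lower bound).** *For the same parameters,*

$$
C\ge\frac{H^*}{M}-\frac{\log(32K)}{2(N-1)(M-1)}.
$$

These theorems are proved in Sections 4 and 5. The third result answers our main question.

**Theorem 3 (Privacy for free).** *Let $N\to\infty$, with $1\le K=K(N)\le(N+1)/2$.*

*(a) If $\log K=o(\log N)$, then $M^*=(1+o(1))\,\dfrac{\log N}{\beta}$.*

*(b) If $K\to\infty$, then $M^*=(1+o(1))\,4N^2\,\Gamma(\alpha)^2$.*

*In both cases, $(1-o(1))M^*$ messages can be handled with $L=t=1$ and zero error.*

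The converse is in Section 4 and the schemes are in Section 6. Every sequence $K(N)$ has a subsequence covered by (a) or (b). For the two extreme thresholds, the results take explicit forms.

**Corollary 1 (Conjunction/disjunction).** *For $K=1$, we have $C=1$ if and only if $N\ge2^{M-1}$. Moreover, for all $N,M\ge2$,*

$$
0\le\frac1M\log\min_{0<\lambda\le1}\Big[(1+\lambda)^M-\lambda^M+\lambda^{-(N-1)M}\Big]-C\le\frac{5}{2(N-1)(M-1)}.
$$

**Corollary 2 (Majority).** *Let $N\to\infty$ through odd values, with $K=(N+1)/2$. Then $M^*\sim2N^2/\pi$. If $M/N^2\to\mu\in(0,\infty)$, then*

$$
M(1-C)\ln2\;\longrightarrow\;\psi(\mu)=\max_{\lambda\ge0}\Big\{\lambda\sqrt\mu-\frac{\lambda^2}{2}-\ln\big(2\Phi(\lambda)\big)\Big\},
$$

*and $\psi(\mu)>0$ if and only if $\mu>2/\pi$.*

We have the following remarks.

**Remark 1.** Every symmetric Boolean channel that is not monotone gives privacy for free for all $M$. Such a channel has input weights $k_1<k_2<k_3$ for which $k_1$ and $k_3$ give one output and $k_2$ gives the other. Take $L=t=1$. Independently for each value of the messages, the user selects either weight $k_2$ or a random weight in $\{k_1,k_3\}$ with mean $k_2$, according to the desired bit. It then draws a uniform input of that weight. Each table is i.i.d. Bernoulli$(k_2/N)$ for every demand. This is secret sharing through indistinguishable distributions, as in [15].

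**Remark 2.** The threshold has a large effect on the number of databases needed for free privacy. This number is $2^{M-1}$ for $K=1$. For $K=2$ it is $2^{(1-h(1/3)+o(1))M}$, where $1-h(1/3)\approx0.082$. For majority it is $(1+o(1))\sqrt{\pi M/2}$, and by (6) below no threshold does better asymptotically.

**Remark 3.** Our schemes send tables of exponential size as queries. This is allowed in the model of [3], and we make no claim about upload cost.

## 4 Converse Proof

We first show that the equalities in (3) can be relaxed.

**Lemma 1 (Relaxation).** *Suppose that the law of $(X,V_{1:M})$ is invariant under permutations of the $V_m$, and that*

$$
P(X=1,V_1=0)\le\tfrac{K-1}{N}P(V_1=0),\qquad P(X=1,V_1=1)\ge\tfrac KN P(V_1=1). \tag{4}
$$

*Then $H(V_{1:M})\le H^*$.*

**Proof:** If $V_1$ is constant, the entropy is zero. Otherwise, let $p_v=P(X=1|V_1=v)$ and

$$
\rho(p)=\frac{K-1}{N}+\frac{p-p_0}{N(p_1-p_0)}.
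$$

By (4), the slope of $\rho$ lies in $(0,1]$. Hence $\rho(0)\ge\frac{K-1}N-p_0\ge0$ and $\rho(1)\le\frac KN+1-p_1\le1$. Replacing $X$ by a Bernoulli$(\rho(X))$ variable gives a law in $\mathcal P$ with the same $V_{1:M}$. ∎

### 4.1 Proof of Theorem 1

Fix a scheme and a database $n$. Draw $Q_n$ from its law, which is the same for all demands. Given $Q_n$, complete it to a full set of queries for each demand $i=1,\dots,M$, using the conditional laws of the scheme independently over $i$. Run all $M$ retrievals on the same messages, drawn independently of all these queries.

Each retrieval has its original law, and database $n$ sends the same string in all of them. Given the queries, the $M$ outputs allow all the messages to be decoded. Fano's inequality therefore gives

$$
\sum_{\eta=1}^tH\big(Y^{[1]}_\eta,\dots,Y^{[M]}_\eta\big)\ge M(L-1-P_eL).
$$

Now choose the database $n$, the time $\eta$ and a permutation $\pi$ of the demands uniformly and independently. In the experiment for database $n$, put $X=X_{n,\eta}$ and $V_m=Y_\eta^{[\pi(m)]}$. This law is invariant under permutations of the $V_m$. Since conditioning cannot increase entropy,

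$$
H(V_{1:M})\ge \frac{M(L-1-P_eL)}{t}.
$$

Furthermore,

$$
P(X=1,V_1=v)=\frac1{NMt}\sum_{i,\eta}E\Big[\mathbb 1\{Y^{[i]}_\eta=v\}\sum_{n}X^{[i]}_{n,\eta}\Big].
$$

By (1), the inner sum is at most $K-1$ when $v=0$ and at least $K$ when $v=1$. Thus (4) holds. Lemma 1 gives $(L-1-P_eL)/t\le H^*/M$, and we let $L\to\infty$. ∎

### 4.2 The Converse Part of Theorem 3

Suppose that $C=1$. Then $H^*=M$, so some law in $\mathcal P$ has $V_{1:M}$ uniform. By (3), $P(X=1)=\alpha$ and $P(V_m=1|X=1)=K/(2K-1)$. Every value of $V_{1:M}$ has conditional probability at most $2^{-M}/\alpha$ given $X=1$. Hence

$$
M-\log(1/\alpha)\le H(V_{1:M}|X=1)\le M(1-\beta),
$$

which gives

$$
M\le\frac{\log(1/\alpha)}{\beta}. \tag{5}
$$

Since $1/\alpha\le 2N$, this proves the converse in (a).

Let $S=\sum_m(2V_m-1)$. By (3), $E[XS]=M/(2N)$. Therefore, for every real $x$,

$$
\frac{\sqrt M}{2N}\le\alpha x+E\Big(\frac S{\sqrt M}-x\Big)^+. \tag{6}
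$$

For (b), it suffices to consider subsequences on which $\alpha\to\alpha_0$ and $M\to\infty$.

- If $\alpha_0>0$, take $x=\Phi^{-1}(1-\alpha_0)$. By the central limit theorem and the bound $E[S^2/M]=1$, the right side of (6) tends to $\varphi(x)=\Gamma(\alpha_0)$.
- If $\alpha_0=0$, use (5) together with the standard expansions

$$
\beta\ln2\sim\frac1{2(2K-1)^2}\quad(K\to\infty),\qquad \Gamma(\alpha)^2\sim2\alpha^2\ln(1/\alpha)\quad(\alpha\to0). \tag{7}
$$

In both cases, $M\le(1+o(1))4N^2\Gamma(\alpha)^2$. ∎

### 4.3 Evaluating the Bound: Proofs of the Corollaries

We use maximum entropy duality. If a function $\gamma$ on $\{0,1\}^M$ takes a positive value, then

$$
\max\{H(V_{1:M}):E\gamma(V_{1:M})\ge0\}=\min_{\theta\ge0}\log\sum_ve^{\theta\gamma(v)}, \tag{8}
$$

and the maximizing law is proportional to $e^{\theta\gamma}$ at the optimal $\theta$.

**Conjunction/disjunction.** For $K=1$, (3) implies that $X=1$ forces all $V_m=1$, and that $P(X=1)=P(V_1=1)/N$. Hence $E\gamma\ge0$ for

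$$
\gamma(v)=NM\,\mathbb 1\{v=\mathbf 1\}-\sum_mv_m.
$$

Conversely, the maximizer in (8) satisfies (4) with $X=\mathbb 1\{V_{1:M}=\mathbf 1\}$. So $H^*$ equals (8). Substituting $\lambda=e^{-\theta}$ and applying Theorems 1 and 2 gives the bounds in Corollary 1. If $C=1$, then (5) reads $M\le\log(2N)$, that is, $N\ge2^{M-1}$. The sufficiency of this condition is [3, Theorem 4].

**Majority.** For $N=2K-1$, (3) gives $E[(2X-1)S]=M/N$. Hence $E\gamma\ge0$ for $\gamma=|S|-M/N$.

Conversely, the maximizer in (8) is invariant under permutations and under complementing all the $V_m$. Let $X$ be the majority of the $V_m$, with fair tie-breaking. Then $E[2X-1|V_1=v]=(2v-1)E|S|/M$, which implies (4). So $H^*$ again equals (8), and

$$
(M-H^*)\ln2=\max_{\lambda\ge0}\Big\{\frac{\lambda\sqrt M}{N}-\ln E\,e^{\lambda|S|/\sqrt M}\Big\},
$$

where $S$ is now a sum of $M$ independent uniform signs.

The functions being maximized are concave. By the central limit theorem and the sub-Gaussian tails of $S/\sqrt M$, they converge pointwise to $\lambda\sqrt\mu-\lambda^2/2-\ln(2\Phi(\lambda))$. This limit tends to $-\infty$ as $\lambda\to\infty$, so the maxima converge to $\psi(\mu)$. The limit function vanishes at zero and has slope $\sqrt\mu-\sqrt{2/\pi}$ there, which gives the condition for $\psi(\mu)>0$.

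Finally, $M$ times the gap between Theorems 1 and 2 is $O((\log N)/N)$. The formula for $M^*$ is Theorem 3(b) with $\alpha=1/2$. ∎

## 5 Achievability Proof for the Capacity Bound

The converse describes one answer that is consistent with $M$ different outputs. To prove Theorem 2, we give every database such a description. One of its $M$ outputs is real and is shared by all databases. The other $M-1$ are decoys that belong to that database alone. We use the following result.

**Lemma 2 (Random binning [12, Theorem 1]).** *Take $t$ i.i.d. copies of finite random variables $(Z,(T_j)_{j\in\mathcal J})$. Map each sequence $T_j^t$ to $\lfloor tR\rfloor$ bits by an independent, uniformly random function. Suppose that $|\mathcal A|R<H(T_{\mathcal A}|Z)$ for every nonempty $\mathcal A\subseteq\mathcal J$. Then, given the functions, the joint law of $Z^t$ and the bin indices approaches the product of the law of $Z^t$ and the uniform law, in expected total variation as $t\to\infty$.*

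### 5.1 General Achievable Scheme

Fix $P\in\mathcal P$ attaining $H^*$. Let $i$ be the demand and $L=\lfloor tR\rfloor$.

1. *Single-letter law:* Draw $Y\sim P_{V_1}$. Draw $X_{1:N}$ uniformly among the vectors of weight $K-1+Y$, so that the channel maps $X_{1:N}$ to $Y$. Put $V_{n,i}=Y$. Independently for each $n$, draw the decoys $(V_{n,m})_{m\ne i}$ from the conditional law under $P$ given $(X,V_i)=(X_n,Y)$. By (3), $(X_n,V_{n,1:M})\sim P$. Bold letters denote $t$ i.i.d. copies.

2. *Binning:* The user draws independent, uniformly random functions $g$ and $g_{n,m}$, $m\ne i$, from $\{0,1\}^t$ to $\{0,1\}^L$, and sets $g_{n,i}=g$. Let $G_n=(g_{n,m})_{m=1}^M$ and $B_n=(g_{n,m}(\mathbf V_{n,m}))_{m=1}^M$. Let $G$ collect the $1+N(M-1)$ independent functions, and let $B$ collect their bin indices.

3. *Tentative answers:* For each possible value $w$ of $W_{1:M}$, the user samples $\mathbf X_{1:N}(w)$ from the conditional law of $\mathbf X_{1:N}$ given $G$ and the event $\{B_n=w\text{ for all }n\}$.

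4. *Correction:* Let $\nu_{G_n,w}$ be the conditional law of $\mathbf X_n$ given $G_n$ and $B_n=w$. Using a maximal coupling, the user replaces $\mathbf X_n(w)$ by $\mathbf X'_n(w)\sim\nu_{G_n,w}$. Given $G$, steps 3 and 4 are performed independently for different $w$. A law conditioned on a null event is taken to be the point mass at the all-zero value.

5. *Queries and decoding:* Database $n$ receives the table $w\mapsto\mathbf X_n'(w)$. The user applies $g$ to the channel output.

### 5.2 Privacy, Reliability, and Achievable Rate

**Privacy:** For every demand, $G_n$ consists of $M$ independent uniform functions. The law $\nu_{G_n,w}$ is determined by $P$, $G_n$ and $w$. Given $G_n$, the table has law $\bigotimes_w\nu_{G_n,w}$. Its law is therefore exactly the same for every demand.

**Reliability:** We need a lower bound on the entropy of the other databases' decoys. Let $\mathcal J_n=\{(n',m):n'\ne n,\ m\ne i\}$, $Z_n=(X_n,V_{n,1:M})$, and

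$$
R_0=\frac{H^*-1}{M-1}-\frac{\log(8K)}{2(N-1)(M-1)}.
$$

**Lemma 3 (Decoy entropy).** *We have $H(V_{\mathcal A}|Z_n)\ge|\mathcal A|R_0$ for all $\mathcal A\subseteq\mathcal J_n$, and $H(V_{n,\mathcal A})\ge|\mathcal A|R_0$ for all $\mathcal A\subseteq\{1,\dots,M\}$.*

**Proof:** By construction, conditioning on $Z_n$ in the first claim is equivalent to conditioning on $(X_n,Y)$. The conditional law of $V_{\mathcal J_n}$ is invariant under permutations of the indices $n'$ and of the indices $m$. This group acts transitively on $\mathcal J_n$. Shearer's inequality [17], applied to the images of $\mathcal A$ under the group, gives

$$
H(V_{\mathcal A}|X_n,Y)\ge\frac{|\mathcal A|}{|\mathcal J_n|}H(V_{\mathcal J_n}|X_n,Y).
$$

Given $Y$, the vector $X_{1:N}$ is uniform on the vectors of some weight $k\le K$. The divergence of its law from the product of its marginals is

$$
Nh(k/N)-\log\binom Nk\le\tfrac12\log(8K).
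$$

This is trivial for $k=0$. Otherwise it follows from $\binom Nk\ge2^{Nh(k/N)}/\sqrt{8k(1-k/N)}$ [16, Lemma 17.5.1].

Given $Y$, the decoys of each database $n'\neq n$ are obtained from $X_{n'}$ through independent channels. Data processing for the divergence then gives

$$
H(V_{\mathcal J_n}|X_n,Y)\ge(N-1)H(V_{2:M}|V_1)-\tfrac12\log(8K)\ge|\mathcal J_n|R_0.
$$

For the second claim, Shearer's inequality gives $H(V_{n,\mathcal A})\ge|\mathcal A|H^*/M$. Since $H^*\le M$, we have $H^*/M\ge R_0$. ∎

Fix $0<R<R_0$, and let $\mathsf u$ denote a uniform law on the relevant bin indices. Apply Lemma 2 to the decoys in $\mathcal J_n$ with $Z=Z_n$. Since $(\mathbf X_n,B_n)$ is a function of $(\mathbf Z_n,G_n)$,

$$
\delta_n:=E\big\|P_{\mathbf X_n,B|G}-P_{\mathbf X_n,B_n|G}\times\mathsf u\big\|\to0 .
$$

A second application, to $V_{1,1:M}$ with $Z$ constant, gives

$$
\delta_0:=E\|P_{B|G}-\mathsf u\|\le\delta_1+E\|P_{B_1|G}-\mathsf u\|\to0 .
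$$

For a value $b$ of $B$, let $e(G,b)=1$ if $P(B=b|G)=0$. Otherwise, let

$$
e(G,b)=\min\Big\{1,\ \sum_n\big\|P_{\mathbf X_n|G,B=b}-\nu_{G_n,b_n}\big\|\Big\}.
$$

The triangle inequality gives $E\,e(G,B)\le2\sum_{n=1}^N\delta_n$. If $b$ is instead uniform and independent of $G$, the expectation is at most $\delta_0+2\sum_{n=1}^N\delta_n$.

Adding a constant modulo 2 to each of the independent binning functions preserves the law of $G$. Hence $E\,e(G,b)$ is the same for all $b$. The last bound therefore holds for every fixed $b$, including the one with $b_n=w$ for all $n$.

If the event in step 3 is not null and step 4 changes no answer, the output lies in $g^{-1}(w_i)$ and decoding succeeds. Thus $P_e\le\delta_0+2\sum_{n=1}^N\delta_n\to0$.

**Achievable Rate:** We have shown that $C\ge R_0$. To compare $R_0$ with $H^*/M$, let $V$ be a uniform bit. Let $X=V$ with probability $1/N$, and otherwise let $X$ be an independent Bernoulli$\big(\frac{K-1}{N-1}\big)$ bit. Then $I(V;X)\le1/N$. Drawing $V_{1:M}$ i.i.d. from the law of $V$ given $X$ produces a member of $\mathcal P$. Hence $H^*\ge MH(V|X)\ge M(1-1/N)$, and

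$$
\frac{H^*}M-R_0=\frac{M-H^*}{M(M-1)}+\frac{\log(8K)}{2(N-1)(M-1)}\le\frac{\log(32K)}{2(N-1)(M-1)}.
$$

This proves Theorem 2. ∎

## 6 Achievability Proof for Privacy for Free

In this section $L=t=1$, and we write the messages as a sign vector $w\in\{\pm1\}^M$. Longer messages are retrieved bit by bit with the same queries. The symbol $\odot$ denotes the entrywise product.

### 6.1 Motivating Example: $M=3$, $N=3$, $K=2$

Suppose that the user wants $w_1$. It draws a uniform mask $z\in\{\pm1\}^3$. With $v=z\odot w$, it requests

$$
\operatorname{maj}(v_1,v_2,v_3),\qquad\operatorname{maj}(v_1,-v_2,v_3),\qquad\operatorname{maj}(v_1,v_2,-v_3),
$$

where $+1$ is sent as 1 and $-1$ as 0. Each database sees a uniform sign pattern, so the scheme is private.

An answer differs from $v_1$ only if both of its other arguments equal $-v_1$. This happens for at most one database, so the output is $v_1$. The conjunction channel needs four databases for the same task.

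### 6.2 Fractional Answers

It suffices to design answers in $[0,1]$ and round them by systematic sampling [13].

**Lemma 4 (Rounding).** *Suppose that, for every demand $i$, the user can draw a sign $\zeta$ and functions $f_1,\dots,f_N:\{\pm1\}^M\to[0,1]$ with the following properties. The law of each $f_n$ does not depend on $i$, and always*

$$
\zeta w_i\Big(\sum_nf_n(w)-K+\frac12\Big)\ge\frac12\qquad\text{for all }w. \tag{9}
$$

*Then there is a private zero-error scheme with $L=t=1$.*

**Proof:** For each $w$, draw an independent uniform $u_w\in[0,1)$, and set

$$
X_n(w)=\Big\lfloor u_w+\sum_{n'\le n}f_{n'}(w)\Big\rfloor-\Big\lfloor u_w+\sum_{n'<n}f_{n'}(w)\Big\rfloor .
$$

Given all the functions, the entries of table $n$ are independent Bernoulli$(f_n(w))$ variables. Hence the law of this table does not depend on $i$. Also, $\sum_nX_n(w)=\lfloor u_w+\sum_nf_n(w)\rfloor$. By (9), this is at least $K$ when $\zeta w_i=1$ and at most $K-1$ otherwise. ∎

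### 6.3 Small Thresholds: Proof of Theorem 3(a)

The case $K=1$ is covered by the zero-error scheme of [3, Theorem 4], so let $K\ge2$. Fix $\epsilon\in(0,1)$, and put

$$
M=\Big\lfloor\frac{(1-\epsilon)\log N}{\beta}\Big\rfloor,\qquad q=\frac{K-1}{2K-1},\qquad r=\lfloor qM\rfloor-1,\qquad p=\binom Mr2^{-M}.
$$

Then $M\to\infty$, and $M=O(K^2\log N)=N^{o(1)}$. We have $h(q)=1-\beta$, $q\ge1/3$ and $q-2/M\le r/M\le q-1/M$. Since $h$ is 2-Lipschitz on $[1/4,1/2]$, for large $N$,

$$
Np\ge\frac{N\,2^{-M\beta}}{16(M+1)}\ge\frac{N^{\epsilon}}{16(M+1)}\ge\max\{3M^3,K\}.
$$

Let $\theta=(2K-1)/(2Np)\le1$. Define $F(v)=\theta$ if $v$ has exactly $r$ negative entries, and $F(v)=0$ otherwise.

For demand $i$, choose $\sigma_1,\dots,\sigma_N\in\{\pm1\}^M$ independently and uniformly subject to $\sigma_{n,i}=1$. For fixed $v$, the mean of $\sum_nF(\sigma_n\odot v)$ is

$$
\begin{cases}(2K-1)\big(1-\frac rM\big)\ge K+\frac{2K-1}M,&v_i=1,\\[3pt] (2K-1)\frac rM\le K-1-\frac{2K-1}M,&v_i=-1.\end{cases}
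$$

The summands are independent and lie in $[0,\theta]$, and the mean is at most $2K-1$. By Bernstein's inequality, a deviation of $(2K-1)/M$ or more has probability at most

$$
2\exp\Big(-\frac{2K-1}{3\theta M^2}\Big)=2\exp\Big(-\frac{2Np}{3M^2}\Big)\le2e^{-2M}.
$$

Since $2^{M+1}e^{-2M}<1$, some choice of the $\sigma_n$ avoids such a deviation for all $v$. Fix this choice.

The user draws a uniform $z$, and sets $\zeta=z_i$ and $f_n(w)=F(\sigma_n\odot z\odot w)$. Each $\sigma_n\odot z$ is uniform, and (9) holds. Lemma 4 applies, and we let $\epsilon\to0$. ∎

### 6.4 General Achievable Scheme for Large Thresholds

For majority, $M$ is of order $N^2$, so there are too few databases for a union bound over all $2^M$ values of $w$. We proceed in two stages. The *main* databases never move the sum in the wrong direction, and they usually move it far enough. A logarithmic number of *repair* databases then remove all remaining errors.

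Let

$$
\ell=\lceil\log(M+1)\rceil,\qquad N'=N-2\ell,\qquad\kappa=K-\ell-\tfrac12 .
$$

We assume $\kappa>0$, and note that $\kappa\le N'/2$. Fix a matrix $\sigma\in\{\pm1\}^{N'\times M}$ and a number $\Delta>0$, both independent of the demand. Let $F(v)$ be the Euclidean projection of $\sigma v/\Delta$ onto

$$
\Big\{f\in[0,1]^{N'}:\sum_nf_n=\kappa\Big\}.
$$

Informally, $F(v)$ is a smoothed indicator of the $\kappa$ rows of $\sigma$ that are closest to $v$.

Let $v^{m,+}$ and $v^{m,-}$ denote $v$ with its $m$th entry set to $+1$ and $-1$. Define the margin

$$
D_m(v)=\sum_{n=1}^{N'}\sigma_{n,m}\big(F_n(v^{m,+})-F_n(v^{m,-})\big).
$$

A projection $\Pi$ onto a closed convex set satisfies $\langle\Pi a-\Pi a',a-a'\rangle\ge\|\Pi a-\Pi a'\|_2^2$. Since $\sigma v^{m,+}-\sigma v^{m,-}$ is twice the $m$th column of $\sigma$,

$$
D_m(v)\ge\frac\Delta2\big\|F(v^{m,+})-F(v^{m,-})\big\|_2^2\ge0 . \tag{10}
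$$

Define the bad sets $\mathcal B^0_m=\{v:D_m(v)<1\}$ and their total mass $b_0=2^{-M}\sum_m|\mathcal B_m^0|$. Given shifts $c^j_m\in\{\pm1\}^M$, define recursively, for $j=1,\dots,\ell$,

$$
\Lambda_j(u)=\{m:u\odot c^j_m\in\mathcal B^{j-1}_m\},\qquad\mathcal B^j_m=\{v\in\mathcal B^{j-1}_m:\Lambda_j(v\odot c_m^j)\ne\{m\}\}.
$$

**Lemma 5 (Repair).** *If $b_0\le1/2$, the shifts can be chosen so that every $\mathcal B_m^\ell$ is empty.*

**Proof:** Let $b_j=2^{-M}\sum_m|\mathcal B^j_m|$. Having fixed the earlier shifts, draw $c_1^j,\dots,c_M^j$ independently and uniformly. A point $v\in\mathcal B^{j-1}_m$ remains in $\mathcal B^j_m$ only if $v\odot c^j_m\odot c^j_{m'}\in\mathcal B^{j-1}_{m'}$ for some $m'\ne m$. This has probability at most $b_{j-1}$. Hence some choice gives $b_j\le b_{j-1}^2$. It follows that $b_\ell\le2^{-2^\ell}<2^{-M}$, so all the sets are empty. ∎

Suppose that $b_0\le1/2$, and fix such shifts. For demand $i$, the scheme is as follows.

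1. *Initialization:* The user draws $z\in\{\pm1\}^M$ and $\zeta\in\{\pm1\}$ uniformly and independently.

2. *Main databases:* For $n\le N'$, let $z_n$ be $z$ with its $i$th entry replaced by $\zeta\sigma_{n,i}$. Set $f_n(w)=F_n(z_n\odot w)$.

3. *Repair databases:* The user draws a sign vector $s$ with $s_i=\zeta$ and independent uniform entries elsewhere. Let $s'$ agree with $s$ at $i$ and equal $-s$ elsewhere. For $j=1,\dots,\ell$, the first database of the $j$th pair uses

$$
f(w)=\begin{cases}\frac12(1+s_mw_m),&\text{if }\Lambda_j(z\odot c^j_i\odot w)=\{m\}\text{ for some }m,\\[2pt] \frac12,&\text{otherwise.}\end{cases}
$$

   The second database of the pair uses the same rule with $s'$ in place of $s$.

**Privacy:** The function of a main database is determined by $z_n$. That of a repair database is determined by $(z\odot c_i^j,s)$ or $(z\odot c_i^j,s')$. For every demand, each of these parameters is uniform on its range. The maps $F_n$ and $\Lambda_j$ do not depend on the demand.

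**Reliability:** Put $v=z\odot w$ and $y=\zeta w_i$. Main database $n$ evaluates $F_n$ at $v^{i,+}$ if $y\sigma_{n,i}=1$, and at $v^{i,-}$ otherwise. The entries of $F(v^{i,+})$ and of $F(v^{i,-})$ both sum to $\kappa$. Hence the main databases contribute $\kappa+\frac y2D_i(v)$.

The $j$th repair pair contributes $1+y$ if $\Lambda_j(v\odot c_i^j)=\{i\}$. In all other cases it contributes 1. Therefore,

$$
y\Big(\sum_nf_n(w)-K+\frac12\Big)=\frac{D_i(v)}2+\#\big\{j:\Lambda_j(v\odot c^j_i)=\{i\}\big\}.
$$

Both terms are nonnegative by (10). If $v\notin\mathcal B_i^0$, the first term is at least $1/2$. Otherwise $v\in\mathcal B_i^{j-1}\setminus\mathcal B_i^j$ for some $j$, and the second term is at least 1. Thus (9) holds for every $w$.

### 6.5 Choice of the Matrix: Proof of Theorem 3(b)

It remains to make $b_0$ small.

**Lemma 6 (Margin).** *Fix $\epsilon\in(0,1/2)$. Let $N\to\infty$ with $(\ln N)^2\le K\le(N+1)/2$, and let $M=\lfloor4(1-\epsilon)^2N^2\Gamma(\alpha)^2\rfloor$. For all large $N$, we have $\kappa>0$, and there exist $\sigma$ and $\Delta$ with $b_0\le1/2$.*

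**Proof:** Implied constants may depend on $\epsilon$. Let $x=\Phi^{-1}(1-\alpha)$, so that $0\le x\le\sqrt{2\ln N}$ and $\varphi(x)=\Gamma(\alpha)$. We use the standard hazard rate bounds

$$
\frac{1+u}{3}\le\frac{\varphi(u)}{1-\Phi(u)}\le1+u,\qquad u\ge0. \tag{11}
$$

They give $\sqrt M=\Theta(K(1+x))$. Since $M\le N^2$, we have $\ell=O(\log N)$, $\kappa\sim K$ and $N'\sim N$. Set

$$
\delta=\frac\epsilon8,\qquad\omega=\frac{\delta\sqrt M}{1+x}=\Theta(K),\qquad a=x\sqrt M+\omega,\qquad d=\Big\lfloor\frac\omega2\Big\rfloor-3,\qquad\Delta=2d+6\le\omega .
$$

Choose $\sigma$ uniformly at random, and fix $m$ and $v$. The variables $U_n=\sum_{m'\ne m}\sigma_{n,m'}v_{m'}$ are independent sums of $M-1$ uniform signs. They are independent of the $\sigma_{n,m}$, and they lie in the lattice $M-1+2\mathbb Z$. A *run* is a set of $d$ consecutive points of this lattice inside $[-a-\Delta,a+\Delta]$. Consider two events.

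- $\mathcal E_1$: fewer than $\kappa$ of the $U_n$ exceed $a$, and fewer than $\kappa$ are below $-a$.
- $\mathcal E_2$: for every run $I$ and each $e\in\{\pm1\}$, at least $\Delta/4$ indices $n$ have $U_n\in I$ and $\sigma_{n,m}=e$.

*Both events are likely.* We have $(1+x)^3/\sqrt M=O((\log N)/K)\to0$. The de Moivre–Laplace estimates [18, Chapter VII] therefore hold uniformly for $|u|\le a+\Delta$. That is,

$$
P(U_n>u)\sim1-\Phi\Big(\frac u{\sqrt M}\Big),\qquad P(U_n=u)\sim\frac2{\sqrt M}\,\varphi\Big(\frac u{\sqrt M}\Big),
$$

the latter at lattice points.

By (11), $1-\Phi\big(x+\frac\delta{1+x}\big)\le e^{-\delta/3}\alpha$. Each count in $\mathcal E_1$ thus has mean at most $(e^{-\delta/3}+o(1))\kappa$.

Next, $a+\Delta\le\big(x+\frac{2\delta}{1+x}\big)\sqrt M$ and $\varphi\big(x+\frac{2\delta}{1+x}\big)\ge e^{-4\delta}\varphi(x)$. Also, $2\varphi(x)/\sqrt M\ge1/((1-\epsilon)N)$. Each count in $\mathcal E_2$ thus has mean at least

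$$
(1-o(1))\,\frac{N'd}{2}\cdot\frac{e^{-4\delta}}{(1-\epsilon)N}\ge\big(e^{\epsilon/2}-o(1)\big)\frac\Delta4 .
$$

There are at most $M$ runs. Since $K\ge(\ln N)^2$ and $M\le N^2$, the Chernoff bound gives, for large $N$,

$$
P(\mathcal E_1^c\cup\mathcal E_2^c)\le(2M+2)e^{-\Omega(K)}\le\frac1{2M}. \tag{12}
$$

*The two events imply $D_m(v)\ge1$.* Write $F^\pm=F(v^{m,\pm})$. By the optimality conditions for the projection, there are real numbers $\tau^+$ and $\tau^-$ such that

$$
F_n^\pm=\min\Big\{1,\Big(\frac{U_n\pm\sigma_{n,m}-\tau^\pm}{\Delta}\Big)^+\Big\}.
$$

We claim that $|\tau^+-\tau^-|\le2$. If $\tau^+>\tau^-+2$, then $F_n^+\le F_n^-$ for all $n$, with strict inequality wherever $0<F_n^-<1$. Such a coordinate exists because $\kappa$ is not an integer. This contradicts $\sum_nF_n^+=\sum_nF_n^-$. The other case is symmetric.

Next we locate $\tau^+$, using $\mathcal E_1$.

- If $\tau^+\ge a+1$, then $F_n^+=0$ whenever $U_n\le a$. This gives $\sum_nF_n^+<\kappa$, a contradiction.
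- If $\tau^+\le-a-1-\Delta$, then $F_n^+=1$ whenever $U_n\ge-a$. This gives $\sum_nF_n^+>N'-\kappa\ge\kappa$, a contradiction.

Hence the interval $[\tau^++3,\ \tau^++\Delta-3]$ lies inside $[-a-\Delta,a+\Delta]$. It has length $2d$, so it contains a run $I$. For $U_n\in I$, neither $F_n^+$ nor $F_n^-$ is clipped, and

$$
F_n^+-F_n^-=\frac{2\sigma_{n,m}-\xi}{\Delta},\qquad\xi=\tau^+-\tau^- .
$$

By $\mathcal E_2$, at least $\Delta/4$ of these indices have each sign of $\sigma_{n,m}$. Then (10) yields

$$
D_m(v)\ge\frac\Delta2\cdot\frac\Delta4\cdot\frac{(2-\xi)^2+(2+\xi)^2}{\Delta^2}\ge1 .
$$

By (12), $P(D_m(v)<1)\le1/(2M)$ for every $m$ and $v$. Therefore $E\,b_0\le1/2$, and a suitable $\sigma$ exists. ∎

For $K\ge(\ln N)^2$, Lemma 6, Section 6.4 and Lemma 4 give a zero-error scheme, and we let $\epsilon\to0$. For $K<(\ln N)^2$ with $K\to\infty$, we use part (a) instead, since (7) gives $\log N/\beta\sim4N^2\Gamma(\alpha)^2$. Together with Section 4.2, this completes the proof of Theorem 3. ∎

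## 7 Conclusion

In this paper, we asked how many messages a threshold MAC can hide without any loss of rate. The answer is exactly $1+\lfloor\log N\rfloor$ for the conjunction/disjunction channel. For the other thresholds, we determined it to first order as $N\to\infty$, and it rises to $2N^2/\pi$ for majority. We also determined the capacity for all $N,M\ge2$ within $\frac{\log(32K)}{2(N-1)(M-1)}$, which identifies the limiting rate loss of the majority channel when $M/N^2$ converges to a positive constant.

The exact value of $M^*$ for finite $N$ and $K\ge2$ remains open. For the majority of three, Section 6.1 and (6) with $x=0$ give $3\le M^*\le5$.
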